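# Minimax Prediction with Missing Covariates across Exponentially Many Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression in which every example, in training and at test time, reveals only a random subset of its $d$ covariates. Each of the $2^d$ patterns has its own best linear predictor, and a typical test pattern may never occur in training. Suppose that the pattern is independent of the data, and that on average $s\ge1$ covariates are observed and $t=d-s$ are missing. For Gaussian data with arbitrary nonsingular covariance, we show that the minimax excess risk from $n$ examples is, up to logarithmic factors,
$$\min\Big\{1,\ \sqrt{s(1+t)/n},\ d(1+t)/n\Big\}.$$
One estimator attains this rate under every distribution of patterns, with no dependence on the condition number. The lower bound already holds when entries are deleted independently. When a constant fraction of the entries is missing, the upper bound needs only second moments of the covariates. In particular, $\tilde O(d^2/\varepsilon)$ examples suffice for excess risk $\varepsilon$, where existing pattern-by-pattern bounds can require exponentially many.

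## 1 Introduction

Predictive models are often trained and deployed on incomplete records. The set of observed covariates, called the *pattern*, changes from one example to the next, and the best prediction rule changes with it. Even if the response is linear in the complete covariates, the best coefficient for one covariate depends on which others are available. One linear model thus produces $2^d$ regression problems.

Consider a sensor array in which each of $d=100$ units reports with probability one half. No realistic training set contains a complete record, or the same pattern twice. Nearby sensors are also strongly correlated, so the useful signal may be a small difference between large readings. Guarantees that need a well-conditioned covariance matrix say little here.

Le Morvan et al. (2020a) gave the first finite-sample bounds for this prediction problem, and their sample size scales as $2^d$. Ayme et al. (2022) refined the bound to an excess risk of order $\sum_S\min\{\pi_S,d/n\}$, up to a logarithm, where $\pi_S$ is the probability of pattern $S$. For the sensor array this is vacuous until $n\approx d2^d$. Their lower bound allows the law of the data to change with the pattern, and they leave open which assumptions on the missingness permit better guarantees. To our knowledge, the optimal rate was unknown even for Gaussian data with independently deleted entries. We ask:

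> **How many examples are needed to predict as well as the best linear rule for each pattern, when almost every test pattern is new?**

### 1.1 Our Contributions

We answer this question up to logarithmic factors.

- **Independence of the pattern and the data removes the exponential cost.** For every distribution of patterns, and covariates with only second moments, we obtain excess risk $\tilde O(\min\{d^2/n,\sqrt{s(1+t)/n}\})$. For Gaussian data, the bound $\tilde O(d^2/n)$ also holds under missingness at random and under Gaussian self-masking.

- **Each missing entry per example costs about $d$ parameters.** For sub-Gaussian data we obtain $\tilde O(d(1+t)/n)$. This holds although the optimal predictor depends on order $d^2$ parameters and complete records may never occur.

- **These rates are optimal, and independent deletion is a worst case.** We prove a matching lower bound for Gaussian data in which each entry is observed independently with probability $p$, for every $p\in[1/d,1]$. The resulting sample complexities, for small excess risk $\varepsilon$, are as follows.

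| Observation probability | Necessary and sufficient sample size, up to logarithms |
|---|---|
| $1/2\le p\le1$ | $(d+(1-p)d^2)/\varepsilon$ |
| $\max\{\varepsilon,1/d\}\le p\le 1/2$ | $d^2/\varepsilon$ |
| $1/d\le p\le\varepsilon$ | $pd^2/\varepsilon^2$ |

The results are statistical. We do not give a polynomial-time implementation of the estimator.

## 2 Related Work

Rubin (1976) introduced the standard classification of missingness mechanisms. The closest works to ours are Le Morvan et al. (2020a) and Ayme et al. (2022), discussed above. Le Morvan et al. (2020b) derived the Bayes predictor for Gaussian data under missingness at random and Gaussian self-masking, and we use these formulas. Stempfle et al. (2022) and Bertsimas et al. (2024) proposed models that share coefficients among patterns. Ayme et al. (2023) analyzed imputation followed by one linear rule, which in general does not attain the pattern-wise optimum. Hazan et al. (2015) studied classification of incomplete low-rank data under a regularity condition.

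Another line of work estimates the complete-data regression vector or covariance matrix (Loh and Wainwright, 2012; Lounici, 2014; Risebrow and Berrett, 2026). A plug-in covariance estimate gives a prediction bound that depends on the condition number and on how often pairs of covariates are observed together. Our bounds involve neither quantity, and the covariance need not be identifiable.

Several of our tools are known. We count sign patterns of polynomials by the theorem of Warren (1968). Srebro et al. (2004) used such counts for unseen entries of a low-rank matrix, and Feng et al. (2021) used them for a low-rank array of linear predictors indexed by domains. Our selection step is a progressive mixture rule (Catoni, 2004), and Rakhlin et al. (2017) prove comparable oracle inequalities for VC-type classes. We also use the predictor of Forster and Warmuth (2002). The lower bound combines Assouad's method (see Tsybakov, 2009) with a Gaussian version of the secret sharing scheme of Shamir (1979).

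## 3 Preliminary and Overview

**Notation.** Write $[d]=\{1,\dots,d\}$ and $D=d+1$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Subscripts that are sets select subvectors and submatrices. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $d\ge2$, $n\ge24$, $m=\lfloor n/3\rfloor$ and $\ell=\log(nd)$.

### 3.1 Problem Setup

Let $Z=(Y,X)\in\mathbb R\times\mathbb R^d$, with $Y$ in coordinate $0$, and let $\Sigma=\mathbb E ZZ^\top$. The pattern $S\subseteq[d]$ has law $\pi$, and
$$s=\mathbb E|S|,\qquad t=d-s.$$
The learner sees $n$ independent copies of $(S,X_S,Y)$. A predictor $f$ has risk $R(f)=\mathbb E(Y-f(S,X_S))^2$.

For a positive definite $D\times D$ matrix $A$, define
$$\beta_S(A)=A_{SS}^{-1}A_{S0},\qquad f_A(S,x_S)=\beta_S(A)^\top x_S,$$
with $f_A=0$ on the empty pattern. If $S$ is independent of $Z$, then $f_\Sigma$ minimizes the risk among all predictors that are linear on each pattern. If $Z$ is also a centered Gaussian, then $f_\Sigma$ is the Bayes predictor. In this Gaussian model the minimax excess risk is
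$$\mathfrak M_n(\pi)=\inf_{\hat f}\ \sup_{\Sigma\succ0,\ \Sigma_{00}\le1}\big\{\mathbb E R(\hat f)-R(f_\Sigma)\big\}.$$
We write $\pi^{(p)}$ for the law that observes each covariate independently with probability $p$.

Our estimator uses three disjoint blocks of $m$ examples. From the first two it builds several families of predictors. It then aggregates these families on the third.

**Notion of Complexity.** We measure a family by its number of real parameters and its algebraic degree. Neither depends on the size of the parameters, which is why no condition number appears.

**Definition 3.1.** A family $\{f_\theta:\theta\in\mathcal P\}$, where $\mathcal P\subseteq\mathbb R^q$ and $q\ge1$, is *$(q,\Delta)$-rational* if, for every input $u$, the map $\theta\mapsto f_\theta(u)$ is a ratio of polynomials of degree at most $\Delta$ whose denominator has no zero in $\mathcal P$.

All families below are semialgebraic in the data and the parameters, so the estimator is measurable.

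## 4 Theoretical Results

We first show that competing with a rational family costs about $q/n$. We then construct three kinds of families, one for each regime, and show that each contains a good predictor. Finally we give the lower bound and combine the results. Proofs are in Appendix A.

Each theorem states which of the following conditions it uses.

**Assumption 4.1.**

1. $\Sigma$ is finite and invertible, and $\mathbb P(|Y|>y)\le2e^{-y^2/2}$ for all $y>0$.
2. $S$ is independent of $Z$, that is, entries are missing completely at random.
3. For some $K\ge1$, $\mathbb E\exp\big(\langle u,Z\rangle^2/(K^2u^\top\Sigma u)\big)\le2$ for all $u\ne0$.

The first condition fixes the scale of the response and implies $\mathbb EY^2\le4$. It places no bound on the eigenvalues of $\Sigma$. The Gaussian model satisfies all three conditions with $K=2$. To include intercepts, append a constant covariate that is always observed. This increases $d$ and $s$ by one and leaves $t$ unchanged.

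### 4.1 Sharing Parameters across Patterns

**Lemma 4.1.** *Let $\mathcal F_1,\dots,\mathcal F_J$ be fixed families, not all empty, where $\mathcal F_j$ is $(q_j,\Delta)$-rational. Under Assumption 4.1(1), there is an estimator using $m$ examples such that*
$$\mathbb ER(\hat f)\le\min_j\Big\{\inf_{f\in\mathcal F_j}R(f)+C\log m\,\frac{q_j\log(m\Delta)+\log J}{m}\Big\}.$$

From now on, $\hat f$ is this estimator applied to the third block, with all the families defined in Sections 4.1–4.3. It does not need to know $\pi$, $s$ or $K$.

The first two families are $\mathcal F^0=\{0\}$ and $\mathcal F^{\rm cov}=\{f_A:A\succ0\}$. The third, $\mathcal F^{\rm self}$, has parameters $A\succ0$, $a\in\mathbb R^d$ and $b\in(0,\infty)^d$. Its members are
$$f(S,x_S)=A_{0,[d]}\big(A_{[d],[d]}+\operatorname{diag}(b_j\mathbf 1\{j\notin S\})\big)^{-1}\tilde x,\tag{1}$$
where $\tilde x_j=x_j$ for $j\in S$ and $\tilde x_j=a_j$ otherwise.

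Entries are *missing at random* if $\mathbb P(S=T\mid Z)$ is a function of $X_T$ for every $T$. They follow *Gaussian self-masking* if, given $Z$, they are missing independently with probabilities $\kappa_j\exp(-(X_j-a_j)^2/(2b_j))$, where $0<\kappa_j\le1$.

**Theorem 4.1.** *Under Assumption 4.1(1)–(2),*
$$\mathbb ER(\hat f)-R(f_\Sigma)\le C\ell^2d^2/n.$$
*The same bound holds for the excess over the Bayes risk if $Z$ is a centered Gaussian satisfying Assumption 4.1(1), and entries are missing at random or follow Gaussian self-masking.*

### 4.2 Treating Missing Entries as Parameters

If we had $k$ complete examples, we could fit any test pattern on them with average excess risk about $s/k$. Our $k$ incomplete examples lack only about $kt$ numbers. We treat these numbers as the parameters of a family. We never need to recover them: it is enough that their true values give a good predictor.

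Let $I$ be a nonempty interval of indices in the first block. Let $\theta$ have one coordinate for each missing entry of the examples in $I$. Write $z_i(\theta)=(Y_i,x_i(\theta))$ for example $i$ completed by $\theta$. The family $\mathcal F_I^{\rm fill}$ has parameters $\theta$ and $\lambda>0$. Its members are the ridge versions of the Forster–Warmuth predictor:
$$f(S,x_S)=(1-x_S^\top G^{-1}x_S)\;x_S^\top G^{-1}\sum_{i\in I}Y_i\,x_i(\theta)_S,\tag{2}$$
$$G=\lambda\,\mathrm{Id}+x_Sx_S^\top+\sum_{i\in I}x_i(\theta)_Sx_i(\theta)_S^\top .$$

**Theorem 4.2.** *Under Assumption 4.1(1)–(2), if $s\ge1$, then*
$$\mathbb ER(\hat f)-R(f_\Sigma)\le C\ell^2\sqrt{s(1+t)/n}.$$

### 4.3 Fast Rates When Few Entries Are Missing

For a faster rate, we complete only $O(d)$ examples. At the true $\theta$, they give $\Sigma$ within a constant factor. We use this rough estimate to weight a moment equation on the second block.

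For $I$ and $\theta$ as above, let
$$\Gamma=\frac1{|I|}\sum_{i\in I}z_i(\theta)z_i(\theta)^\top,$$
and restrict to $\theta$ with $\Gamma\succ0$. For example $i$ of the second block, invert the principal submatrix of $\Gamma$ on $S_i\cup\{0\}$. Let $H_i$ be this inverse, padded with zeros to size $D\times D$. The vector $H_iZ_i$ involves only observed entries of $Z_i$.

Let $\hat t$ be the average number of missing entries in the second block. For $B_1,B_2\in\mathbb R^{D\times(\lfloor8\hat t\rfloor+1)}$, let $A$ be the symmetric solution of
$$\frac1m\sum_iH_iAH_i+\frac1m\Gamma^{-1}A\Gamma^{-1}=\frac1m\sum_iH_iZ_iZ_i^\top H_i+B_1B_2^\top+B_2B_1^\top,\tag{3}$$
where the sums run over the second block. The left side is a positive definite operator on symmetric matrices, so the solution exists and is unique. The family $\mathcal F_I^{\rm mom}$ consists of the predictors $f_A$ for all $(\theta,B_1,B_2)$ such that $A\succ0$.

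The matrices $B_1,B_2$ pay for the directions that missingness hides. After whitening, each example loses a subspace of average dimension $t$, so only $O(t)$ directions can be lost often. The next lemma shows that a correction in these directions suffices.

**Lemma 4.2.** *Let $P_1,\dots,P_m$ be orthogonal projections on $\mathbb R^D$ whose kernels have average dimension $\hat t$, where $m\ge8$. Put*
$$\mathcal J(\Lambda)=\frac1m\sum_iP_i\Lambda P_i+\frac1m\Lambda .$$
*For every symmetric $N$, there are a symmetric $\Lambda$ and matrices $B_1,B_2$ with at most $8\hat t$ columns such that*
$$\mathcal J(\Lambda)=N+B_1B_2^\top+B_2B_1^\top,\qquad\|\Lambda\|\le2\|N\|.$$

**Theorem 4.3.** *Under Assumption 4.1(1)–(3),*
$$\mathbb ER(\hat f)-R(f_\Sigma)\le CK^4\ell^2\,d(1+t)/n.$$

### 4.4 Lower Bound for Independent Deletion

Let $Y$, the features $W_1,\dots,W_k$, and all noise variables below be independent standard Gaussians. Given an unknown matrix $\Theta\in\{\pm\delta\}^{M\times k}$ with rows $\theta_j$, define the *proxies*
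$$U_j=Y+\langle\theta_j,W\rangle+\text{noise},\qquad j\in[M].$$
If each pattern revealed one proxy, the learner would face $M$ separate regression problems. Independent deletion can reveal many proxies at once. We therefore hide them behind large random keys that are rarely recoverable.

Fix integers $\gamma,h\ge1$ and $g,r\ge0$. Split the $M=\gamma h$ proxies into $\gamma$ groups of size $h$, and give each group an independent key $\xi\sim N(0,\mathrm{Id}_r)$. Let $v_i=(1,i,\dots,i^{r-1})$, so that any $r$ or fewer of these vectors are linearly independent. For a large number $\tau$, the covariates are:

- $\lfloor d/(2k)\rfloor$ copies $W_l+\text{noise}$ of each feature, with independent noise;
- in each group, the *masked proxies* $U+\tau\langle v_i,\xi\rangle$ for $i\le h$, where $U$ is the group's $i$-th proxy;
- in each group, the *shares* $\langle v_i,\xi\rangle+\tau^{-2}\cdot\text{noise}$ for $h<i\le h+g$;
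- independent noise in all remaining coordinates.

Every covariate has its own noise term, so $\Sigma\succ0$.

Call a group *open* if more than $r$ of its covariates are observed. Let $O_S\subseteq[M]$ index the observed masked proxies in open groups. As $\tau\to\infty$, the other masked proxies carry no information. The parameters can be tuned so that $O_S$ behaves like one random index.

**Lemma 4.3.** *Let $S\sim\pi^{(p)}$ with $1/d\le p\le1$. There is a choice of $(\gamma,h,g,r)$ with $\gamma(h+g)\le d/2$ and $M\ge c(1+t)/\log(2d)$ such that, for every $j\in[M]$,*
$$\mathbb P(O_S=\{j\})\ge c/M,\qquad\mathbb E\big[|O_S|\,\mathbf 1\{j\in O_S\}\big]\le2/M.\tag{4}$$

**Theorem 4.4.** *For $1/d\le p\le1$ and $M$ as in Lemma 4.3,*
$$\mathfrak M_n(\pi^{(p)})\ge c\min\big\{1,\ \sqrt{sM/n},\ dM/n\big\}.$$

### 4.5 Main Theorem

**Theorem 4.5.** *Let $1\le s\le d$ and $t=d-s$, and define*
$$\psi(n)=\min\Big\{1,\ \sqrt{\frac{s(1+t)}n},\ \frac{d(1+t)}n\Big\}.$$
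*Then*
$$c\,\psi\big(n\log(2d)\big)\ \le\ \mathfrak M_n(\pi^{(s/d)})\ \le\ \sup_{\pi:\ \mathbb E|S|=s}\mathfrak M_n(\pi)\ \le\ C\log^2(nd)\,\psi(n).$$
*The estimator $\hat f$ attains the upper bound. If $s\le d/2$, it satisfies $\mathbb ER(\hat f)-R(f_\Sigma)\le C\log^2(nd)\psi(n)$ under Assumption 4.1(1)–(2) alone.*

For $s\le d/2$, the rate has two transitions, up to logarithms. Learning begins at $n\approx sd$. The risk then decays as $n^{-1/2}$ until $n\approx d^3/s$, and as $d^2/n$ afterwards. For $s\ge d/2$ there is no intermediate phase, and the rate moves linearly in $t$ from the complete-data rate $d/n$ to $d^2/n$.

## 5 Conclusion

For Gaussian data missing completely at random, the worst-case cost of prediction is determined, up to logarithms, by the average numbers of observed and missing entries. It does not grow with the number of possible patterns. Three questions remain open: closing the logarithmic gap, removing the sub-Gaussian condition when few entries are missing, and attaining these rates in polynomial time.

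## A Proofs in Section 4

We use two standard facts.

**Fact A.1** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). If $L\ge q$, then $L$ real polynomials of degree at most $\Delta$ in $q$ variables realize at most $(8e\Delta L/q)^q$ sign vectors in $\{-1,0,1\}^L$. Consequently, for every $L\ge1$, they realize at most $(8e\Delta L)^q$.

**Fact A.2.** Let $w_1,\dots,w_k\in\mathbb R^D$ be independent, with $\mathbb E\exp(\langle u,w_i\rangle^2/K^2)\le2$ for all unit $u$. With probability at least $1-2e^{-y}$,
$$\Big\|\frac1k\sum_i\big(w_iw_i^\top-\mathbb Ew_iw_i^\top\big)\Big\|\le CK^2\Big(\sqrt{\frac{D+y}k}+\frac{D+y}k\Big).$$
This is Bernstein's inequality with a union bound over a $1/4$-net of $9^D$ unit vectors, as in the proof of Theorem 4.6.1 of Vershynin (2018). For $k\ge D$, integrating the tail bounds the expected squared norm by $CK^4D/k$.

### Proof of Lemma 4.1

Put $b=2\sqrt{\log m}$, and let $\bar y$ denote $y$ clipped to $[-b,b]$. Let $Q(y)$ be $\bar y$ rounded down to a multiple of $b/m$. Let $u_1,\dots,u_m$ be the training inputs and $u_{m+1}$ the test input. Define
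$$\mathcal V_j=\big\{\big(Q(f(u_1)),\dots,Q(f(u_{m+1}))\big):f\in\mathcal F_j\big\}.$$
Write $f_\theta(u_i)=\alpha_i(\theta)/\omega_i(\theta)$ as in Definition 3.1. The vector above is determined by the signs of the polynomials $(\alpha_i-(lb/m)\omega_i)\,\omega_i$, for $i\le m+1$ and integers $|l|\le m$. Fact A.1 gives
$$\log|\mathcal V_j|\le Cq_j\log(m\Delta).$$

On the disjoint union of the sets $\mathcal V_j$, give $v\in\mathcal V_j$ the weights
$$w_i(v)=\frac1{J|\mathcal V_j|}\exp\Big(-\frac1{8b^2}\sum_{i'\le i}(v_{i'}-\bar Y_{i'})^2\Big).$$
Let $v^{(i)}$ be the $w_i$-weighted average of the vectors. The estimator is
$$\hat f(u_{m+1})=\frac1{m+1}\sum_{i=0}^mv^{(i)}_{m+1}.$$
It does not use $Y_{m+1}$.

The function $x\mapsto e^{-x^2/(8b^2)}$ is concave on $[-2b,2b]$. Hence the total weight at step $i+1$ is at most the total weight at step $i$ times $\exp(-(v^{(i)}_{i+1}-\bar Y_{i+1})^2/(8b^2))$. The initial total is at most one. So, for every $v\in\mathcal V_j$,
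$$\sum_{i=0}^m(v^{(i)}_{i+1}-\bar Y_{i+1})^2\le\sum_{i=1}^{m+1}(v_i-\bar Y_i)^2+8b^2\log(J|\mathcal V_j|).$$

Exchanging examples $i+1$ and $m+1$ exchanges two coordinates of every vector and preserves the weights $w_i$. Thus the $i$-th term on the left has the same expectation as $(v^{(i)}_{m+1}-\bar Y_{m+1})^2$. By Jensen's inequality, every fixed $f\in\mathcal F_j$ satisfies
$$\mathbb E(\hat f-\bar Y)^2\le\mathbb E(Q(f)-\bar Y)^2+\frac{Cb^2(q_j\log(m\Delta)+\log J)}m.$$

Clipping is 1-Lipschitz, so $(Q(f)-\bar Y)^2\le(f-Y)^2+4b^2/m$. Since $|\hat f|\le b$, we also have
$$(\hat f-Y)^2\le(\hat f-\bar Y)^2+4Y^2\mathbf 1\{|Y|>b\}.$$
As $\mathbb P(|Y|>b)\le2/m^2$, the last term has expectation at most $C/m$ by Cauchy–Schwarz. ∎

### Complexity of the families

There are at most $3+m(m+1)$ families. Let $T_I$ be the number of missing entries in the examples indexed by $I$. Cramer's rule gives the following bounds.

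| Family | Parameters $q$ | Degree |
|---|---|---|
| $\mathcal F^0$ | $1$ | $1$ |
| $\mathcal F^{\rm cov}$, $\mathcal F^{\rm self}$ | at most $D^2+2d$ | at most $D$ |
| $\mathcal F_I^{\rm fill}$ | $T_I+1$ | at most $4d$ |
| $\mathcal F_I^{\rm mom}$ | at most $T_I+2D(8\hat t+1)$ | at most $10mD^4$ |

For the last row, the entries of $\Gamma$ have degree at most two. Multiply (3) by the squares of the $m+1$ determinants that occur as denominators. This gives a nonsingular linear system in at most $D^2$ unknowns, whose coefficients and right side have degree at most $4D(m+1)+2\le10mD$. So the entries of $A$ have a common denominator, and it and their numerators have degree at most $10mD^3$. Forming $\beta_S(A)$ multiplies the degree by at most $D$.

Condition on the patterns and the complete vectors $Z_i$ of the first two blocks. The third block is independent of these. Lemma 4.1 therefore gives, simultaneously for all our families $\mathcal F$,
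$$\mathbb E[R(\hat f)\mid\text{first two blocks}]\le\inf_{f\in\mathcal F}R(f)+C\ell^2q(\mathcal F)/n.\tag{5}$$
In particular, $\mathcal F^0$ always gives the bound $4+C\ell^2/n$.

### Proof of Theorem 4.1

The first claim is (5) with $\mathcal F^{\rm cov}$, which contains $f_\Sigma$.

If entries are missing at random, then given $X_T$, conditioning further on $S=T$ does not change the law of $Y$. For centered Gaussian $Z$, the Bayes predictor is therefore again $f_\Sigma$.

Under Gaussian self-masking, the density of $(Y,X_{S^c})$ given $(S,X_S)$ is proportional to the Gaussian density times $\prod_{j\notin S}\exp(-(x_j-a_j)^2/(2b_j))$. This is also the posterior after observing $X_S$ and, for each $j\notin S$, observing the value $a_j$ of $X_j$ plus independent $N(0,b_j)$ noise. The posterior mean of $Y$ is thus (1) with $A=\Sigma$. Apply (5) with $\mathcal F^{\rm self}$. ∎

### Proof of Theorem 4.2

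Take $I=[k]$ and set $\theta$ to the true missing entries. We first repeat the leave-one-out calculation behind the Forster–Warmuth bound.

Condition on the test pattern $S$. By Assumption 4.1(2), the $k$ completed examples and the test example, restricted to $S$, are i.i.d. pairs $(x_i,y_i)$, $i\le k+1$. The matrix $G$ in (2) is symmetric in these pairs. Put
$$h_i=x_i^\top G^{-1}x_i,\qquad\hat y_i=x_i^\top G^{-1}\sum_{j\le k+1}y_jx_j.$$
Then $0\le h_i\le1$ and $\sum_ih_i\le|S|$. The $\hat y_i$ are ridge fitted values, so with $\beta=\beta_S(\Sigma)$,
$$\sum_i(y_i-\hat y_i)^2\le\sum_i(y_i-\beta^\top x_i)^2+\lambda\|\beta\|^2.$$

When pair $i$ is the test example, (2) predicts $(1-h_i)(\hat y_i-h_iy_i)$. Its error is
$$(1-h_i)(y_i-\hat y_i)+h_i(2-h_i)y_i.$$
By convexity, the square of this error is at most $(y_i-\hat y_i)^2+4h_iy_i^2$.

Sum over $i$ and use exchangeability. Then average over $S$ and let $\lambda\downarrow0$. This gives
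$$\mathbb E\inf_{f\in\mathcal F_I^{\rm fill}}R(f)-R(f_\Sigma)\le\frac{4s\,\mathbb E\max_{i\le k+1}Y_i^2}{k+1}\le\frac{C\ell s}k.$$
Since $\mathbb ET_I=kt$, inequality (5) yields, for every $1\le k\le m$,
$$\mathbb ER(\hat f)-R(f_\Sigma)\le C\ell^2\Big(\frac sk+\frac{k(1+t)}m\Big).$$

If $s(1+t)\le m$, take $k=\lceil\sqrt{sm/(1+t)}\rceil\le m$. Since $s\ge1$, the expression in parentheses is at most $3\sqrt{s(1+t)/m}$. If $s(1+t)>m$, use $\mathcal F^0$. ∎

### Proof of Lemma 4.2

Put $Q_i=\mathrm{Id}-P_i$ and $\bar Q=\frac1m\sum_iQ_i$. Let $\Pi$ project onto the eigenspaces of $\bar Q$ with eigenvalue at most $1/8$, and put $F=\mathrm{Id}-\Pi$. Since $\bar Q\succeq0$ has trace $\hat t$, the rank of $F$ is at most $8\hat t$.

For symmetric $\Lambda$,
$$\Lambda-\mathcal J(\Lambda)=\bar Q\Lambda+\Lambda\bar Q-\frac1m\sum_iQ_i\Lambda Q_i-\frac1m\Lambda.$$
We have $\|\Pi\bar Q\|\le1/8$ and
$$-\|\Lambda\|\bar Q\preceq\frac1m\sum_iQ_i\Lambda Q_i\preceq\|\Lambda\|\bar Q.$$
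It follows that
$$\|\Pi(\Lambda-\mathcal J(\Lambda))\Pi\|\le\Big(\frac38+\frac1m\Big)\|\Lambda\|\le\frac12\|\Lambda\|.$$

So $\Lambda\mapsto\Pi(\Lambda-\mathcal J(\Lambda)+N)\Pi$ is a contraction on symmetric matrices. Its fixed point satisfies $\|\Lambda\|\le2\|N\|$ and $\Lambda=\Pi\Lambda\Pi$. Hence $L=\mathcal J(\Lambda)-N$ satisfies $\Pi L\Pi=0$, that is,
$$L=FL+LF-FLF.$$
Write $F=B_1B_1^\top$ with $\operatorname{rank}F$ columns, and put $B_2=(L-\frac12FL)B_1$. Then $L=B_1B_2^\top+B_2B_1^\top$. ∎

### Proof of Theorem 4.3

**Step 1: a relative covariance bound controls every pattern.** We claim that, for $0\le\eta\le1/2$,
$$(1-\eta)\Sigma\preceq A\preceq(1+\eta)\Sigma\quad\Longrightarrow\quad R(f_A)-R(f_\Sigma)\le16\eta^2.\tag{6}$$
Fix $S$ and write $\|u\|_\Sigma^2=u^\top\Sigma u$. Padding with zeros, let $v=e_0-\beta_S(\Sigma)$ and $w=\beta_S(\Sigma)-\beta_S(A)$. The normal equations give $w^\top\Sigma v=0$ and $w^\top A(v+w)=0$. The excess risk on pattern $S$ is therefore $\|w\|_\Sigma^2$, and
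$$(1-\eta)\|w\|_\Sigma^2\le w^\top Aw=-w^\top(A-\Sigma)v\le\eta\|w\|_\Sigma\|v\|_\Sigma.$$
Since $\|v\|_\Sigma^2\le\mathbb EY^2\le4$, this proves (6).

**Step 2: a rough estimate with few parameters.** Let $k=\lceil C_1K^4D\rceil$ for a large absolute constant $C_1$. If $k>m$, the theorem follows from $\mathcal F^0$. Otherwise, take $\lfloor m/k\rfloor$ disjoint intervals of length $k$ in the first block.

Call an interval *good* if, at the true $\theta$, its matrix $\Gamma$ satisfies $\frac12\Sigma\preceq\Gamma\preceq\frac32\Sigma$. By Fact A.2, applied to $\Sigma^{-1/2}Z_i$, each interval fails with probability at most $2e^{-D}\le e^{-1}$. So the probability that none is good is at most $e^{-m/(2k)}\le2k/m$.

Let $I$ be the first good interval, or the first interval if none is good. This choice depends only on the complete vectors $Z_i$, which are independent of the patterns. Hence $\mathbb ET_I=kt$, and
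$$\mathbb E\,q(\mathcal F_I^{\rm mom})\le kt+2D(8t+1)\le CK^4d(1+t).\tag{7}$$

**Step 3: the family contains an accurate covariance matrix.** Suppose that $I$ is good, and fix the true $\theta$. For the second block, put
$$P_i=\Gamma^{1/2}H_i\Gamma^{1/2},\qquad\tilde Z_i=\Gamma^{-1/2}Z_i,\qquad\tilde\Sigma=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}.$$
Since $H_i\Gamma H_i=H_i$, the matrix $P_i$ is an orthogonal projection. Its kernel has dimension $d-|S_i|$. Also $\frac12\mathrm{Id}\preceq\tilde\Sigma\preceq2\,\mathrm{Id}$.

Write $A=\Sigma+\Gamma^{1/2}\Lambda\Gamma^{1/2}$ and multiply (3) on both sides by $\Gamma^{1/2}$. The equation becomes
$$\mathcal J(\Lambda)=N+\Gamma^{1/2}(B_1B_2^\top+B_2B_1^\top)\Gamma^{1/2},$$
where
$$N=\frac1m\sum_iP_i(\tilde Z_i\tilde Z_i^\top-\tilde\Sigma)P_i-\frac1m\tilde\Sigma.$$
Take the factors from Lemma 4.2, multiply them on the left by $\Gamma^{-1/2}$, and pad them with zero columns. With this choice of $B_1,B_2$, the solution satisfies $\|\Lambda\|\le2\|N\|$. Thus $A$ satisfies the matrix inequalities in (6) with $\eta=4\|N\|$. If $\|N\|\le1/8$, then $A\succ0$, so $f_A\in\mathcal F_I^{\rm mom}$, and its excess risk is at most $256\|N\|^2$.

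**Step 4: averaging.** Condition on the first block and on the patterns of the second. The vectors $P_i\tilde Z_i$ are then independent, have second moments $P_i\tilde\Sigma P_i$, and satisfy the hypothesis of Fact A.2 with constant $\sqrt2K$. Whenever $I$ is good, the conditional expectation of $\|N\|^2$ is therefore at most $CK^4D/m$. By Markov's inequality, the conditional probability that $\|N\|>1/8$ is also at most $CK^4D/m$.

Apply (5) with $\mathcal F_I^{\rm mom}$ when $I$ is good and $\|N\|\le1/8$, and with $\mathcal F^0$ otherwise. Taking expectations and using (7) proves the theorem. ∎

### Proof of Lemma 4.3

**Without keys.** Suppose that $1/3\le Mp\le1$, and take $\gamma=1$, $h=M$ and $g=r=0$. Then $O_S$ is the set of observed proxies. We have
$$\mathbb P(O_S=\{j\})=p(1-p)^{M-1}\ge\frac1{3eM},$$
$$\mathbb E[|O_S|\mathbf 1\{j\in O_S\}]=p(1+(M-1)p)\le\frac2M.$$
So (4) holds.

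**With keys.** Let $H\sim\mathrm{Bin}(g,p)$ and $N'\sim\mathrm{Bin}(h-1,p)$ be independent. They count the observed shares and the other observed proxies in the group of $j$. Put $\varphi(u)=\mathbb P(H\ge u)$. Suppose that $hp\le1$ and that, for an absolute constant $\kappa\ge1$,
$$\mathbb E[(1+N')\varphi(r-N')]\le\kappa\varphi(r),\qquad c\le Mp\,\varphi(r)\le\frac1{2\kappa}.\tag{8}$$
We show that (8) implies (4).

The event $j\in O_S$ means that $j$ is observed and $N'+H\ge r$. So $\mathbb P(j\in O_S)\le\kappa p\varphi(r)$, and $\mathbb E|O_S|\le1/2$. The groups are independent. Counting the group of $j$ and the other groups separately gives
$$\mathbb E[|O_S|\mathbf 1\{j\in O_S\}]\le\kappa p\varphi(r)+\tfrac12\kappa p\varphi(r)\le1/M.$$
With probability at least $1/2$, the other groups contribute nothing to $O_S$. Hence
$$\mathbb P(O_S=\{j\})\ge\tfrac12p(1-p)^{h-1}\varphi(r)\ge\frac{p\varphi(r)}{2e}\ge\frac cM.$$

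It remains to choose the parameters.

**Case $p>1/2$.** Let $M_0=\lfloor t/(4\log(2d))\rfloor$. If $M_0=0$, use $M=1$ without keys.

Otherwise, take $\gamma=M=M_0$ and $h=1$. Let $g=r$ be the least nonnegative integer with $Mp^{r+1}\le1/2$. Then $r\ge1$, $Mp^{r+1}>1/4$ and $\varphi(r)=p^r$. So (8) holds with $\kappa=1$.

By minimality, $e^{-(1-p)r}\ge p^r>1/(2M)$. Thus $1+r\le2\log(2d)/(1-p)$, which gives $M(1+r)\le d/2$. In both subcases $M\ge c(1+t)/\log(2d)$.

**Case $p\le1/2$.** Put
$$\kappa=e^{21},\quad h=\lfloor1/p\rfloor,\quad L=\lceil24\log(2\kappa d)\rceil,\quad g=hL,\quad\gamma=\Big\lfloor\frac d{2h(1+L)}\Big\rfloor.$$
Then $1/2\le hp\le1$. If $\gamma=0$, use instead $M=\min\{h,\lfloor d/2\rfloor\}$ without keys. Here $1/3\le Mp\le1$ because $p\ge1/d$, and $M\ge cd/\log(2d)$ because $h>d/(2(1+L))$.

Suppose that $\gamma\ge1$. Then $\gamma(h+g)\le d/2$ and $M\ge d/(4(1+L))$. Let $r$ be the least integer with $\gamma\varphi(r)\le1/(2\kappa)$, and put $\mu=gp\ge L/2$. Chernoff's bound gives
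$$\varphi(3\mu/2)\le e^{-\mu/12}\le1/(2\kappa d),$$
so $1\le r\le\lceil3\mu/2\rceil$. For integers $0\le u<r$, we have $u\le3\mu/2\le3g/4$, and therefore
$$\frac{\mathbb P(H=u)}{\mathbb P(H=u+1)}=\frac{(u+1)(1-p)}{(g-u)p}\le\frac{5\mu/2}{\mu/4}=10.$$
Thus $\varphi(u)\le11\varphi(u+1)$ for every integer $u<r$. It follows that
$$\mathbb E[(1+N')\varphi(r-N')]\le\varphi(r)\,\mathbb E\,22^{N'}=\varphi(r)(1+21p)^{h-1}\le\kappa\varphi(r).$$
By minimality of $r$, it also follows that $\gamma\varphi(r)\ge1/(22\kappa)$. So $Mp\varphi(r)$ lies in $[1/(44\kappa),1/(2\kappa)]$, and (8) holds. Since $1+t\le d$, the required lower bound on $M$ holds in both subcases. ∎

### Proof of Theorem 4.4

Fix an integer $1\le k\le d/2$, and use the construction of Section 4.4 with the parameters from Lemma 4.3. Call a feature *seen* if at least one of its copies is observed. This event is independent of $O_S$ and has probability
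$$\nu=1-(1-p)^{\lfloor d/(2k)\rfloor}\ge\tfrac18\min\{1,s/k\}.$$
Set
$$\delta^2=\min\Big\{\frac1k,\ \frac M{72n\nu}\Big\}.$$
Since $s\ge1$, we have $\delta^2\le8\nu$. Draw $\Theta$ uniformly from $\{\pm\delta\}^{M\times k}$.

Write $\operatorname{mmse}$ for minimum mean squared error, and let $Y$ be the test response. For every $\tau$, the minimax excess risk is at least the Bayes excess risk
$$\mathcal B_\tau=\operatorname{mmse}(Y\mid\text{sample},\text{test input})-\operatorname{mmse}(Y\mid\Theta,\text{test input}).$$
We will use the following pointwise inequality. For densities $\rho,\rho'$ and functions $f,f',\tilde f$,
$$\rho(\tilde f-f)^2+\rho'(\tilde f-f')^2\ge\tfrac12\min\{\rho,\rho'\}(f-f')^2.\tag{9}$$

**Step 1: removing the keys.** Fix a pattern $S$. From the observed masked proxies, subtract the conditional mean of their key terms given the observed shares. The remaining key terms are Gaussian, with some covariance $\Psi_S$, and are independent of those shares. Put $\Omega_S=(\mathrm{Id}+\Psi_S)^{-1}$ and multiply the resulting vector by $\Omega_S^{1/2}$. These operations are invertible and do not depend on $\Theta$.

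The shares and the filler coordinates are now independent of everything else, so we may discard them. Pad $\Omega_S$ with zeros to size $M\times M$, and put independent standard noise in the unobserved positions. None of this changes $\mathcal B_\tau$. An input now consists of $S$, the observed feature copies, and
$$V=\Omega_S^{1/2}(Y\mathbf 1+\Theta W)+N(0,\mathrm{Id}_M).\tag{10}$$

The matrix $\Omega_S$ is block diagonal by groups, and $0\preceq\Omega_S\preceq\mathrm{Id}$. Consider its blocks as $\tau\to\infty$.

- If a group is not open, its observed vectors $v_i$ are linearly independent. Even given noiseless shares, the key terms of its observed proxies have covariance $\tau^2$ times a fixed positive definite matrix. So its block tends to zero.
- If at least $r$ shares of a group are observed, the conditional covariance of its key is $O(\tau^{-4})$. Its block of $\Psi_S$ is then $O(\tau^{-2})$. So its block of $\Omega_S$ tends to the identity on the observed proxies.

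Choose a sequence $\tau\to\infty$ along which all the finitely many matrices $\Omega_S$ converge. Each limit vanishes outside $O_S\times O_S$. If $O_S=\{j\}$, then at least $r$ shares in the group of $j$ are observed, and the limit is $e_je_j^\top$.

In the representation (10), the joint law of $\Theta$, the sample and the test example is a finite mixture of Gaussians whose covariances converge to nonsingular limits. It therefore converges in total variation. Both terms of $\mathcal B_\tau$ converge as well. Indeed, clipping $Y$ at level $b$ changes a root mmse by at most $\|Y-\bar Y\|_{L^2}$, uniformly in $\tau$, and the mmse of $\bar Y$ is $4b^2$-Lipschitz in total variation.

So it suffices to bound the Bayes excess risk $\mathcal B$ of the limiting model. We work in that model from now on.

**Step 2: each entry of $\Theta$ remains uncertain.** Fix $j,l$ and all other entries of $\Theta$. We compare the laws of one example under $\theta_{jl}=\pm\delta$. Reveal:

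- $S$, $Y$, and all $W_{l'}$ with $l'\ne l$;
- the proxies $U_{j'}$ for $j'\in O_S$;
- $W_l$, if feature $l$ is seen.

The example can be simulated from these variables without knowing $\Theta$. In particular, $V$ can be generated as $\Omega_S^{1/2}U+(\mathrm{Id}-\Omega_S)^{1/2}N(0,\mathrm{Id})$. By data processing, it suffices to bound the divergence of the revealed variables.

If $j\notin O_S$, their two laws agree. If $j\in O_S$, the revealed variables other than $U_j$ have the same law under both signs. Let $\bar w$ be the conditional mean of $W_l$ given those variables. The two conditional laws of $U_j$ are Gaussian, have a common variance of at least one, and have means that differ by $2\delta\bar w$. Their Kullback–Leibler divergence is at most $2\delta^2\bar w^2$.

If feature $l$ is seen, then $\mathbb E[\bar w^2\mid S]=1$. Otherwise, the information about $W_l$ consists of $|O_S|-1$ observations $\pm\delta W_l+\text{noise}$, so $\mathbb E[\bar w^2\mid S]\le\delta^2|O_S|$. By (4), the divergence for one example is at most
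$$2\delta^2(\nu+\delta^2)\cdot\frac2M\le\frac{36\delta^2\nu}M\le\frac1{2n}.$$

By Pinsker's inequality, the two laws of the sample have total variation distance at most $1/2$. By (9), every estimator of $\theta_{jl}$ has average squared error at least $\delta^2/2$.

Let $\Theta'$ be a draw from the posterior, independent of $\Theta$ given the sample. Then
$$\mathbb E(\theta_{jl}-\theta'_{jl})^2=2\,\mathbb E\operatorname{Var}(\theta_{jl}\mid\text{sample})\ge\delta^2.\tag{11}$$

**Step 3: this uncertainty causes prediction error.** Consider a test pattern with $O_S=\{j\}$ in which $a_l$ copies of feature $l$ are observed. Let $\hat W$ be the conditional mean of $W$ given these copies. Its coordinates are independent, with laws $N(0,a_l/(a_l+1))$. Given the copies, $V_j\sim N(\mu,v)$, where
$$\mu=\langle\theta_j,\hat W\rangle,\qquad v=2+\delta^2\sum_l\frac1{a_l+1}\in[2,3].$$
The other coordinates of $V$ are independent noise. The Bayes predictor given $\Theta$ is $(V_j-\mu)/v$, and $v$ does not depend on $\Theta$.

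The pairs $(\text{sample},\Theta)$ and $(\text{sample},\Theta')$ have the same law. So the average excess risk of any estimator is half the expected sum of its excess risks under $\Theta$ and $\Theta'$. Each excess risk is the mean squared distance to the corresponding Bayes predictor.

Condition on the sample, on $\Theta$ and $\Theta'$, and on the test input except $V_j$. Put $\zeta=\langle\theta_j-\theta_j',\hat W\rangle$. The two Bayes predictors differ by $|\zeta|/v$. The two laws of $V_j$ have total variation distance at most $|\zeta|/\sqrt{2\pi v}$, which is below $0.6$ when $|\zeta|\le2$. Integrating (9) over $V_j$ bounds the sum of the two conditional excess risks from below by
$$c\,\zeta^2\mathbf 1\{|\zeta|\le2\}.$$

Given $\Theta,\Theta'$ and the test pattern, $\zeta$ is a centered Gaussian. Its variance $\sigma^2$ satisfies
$$\tfrac12\sum_{l\text{ seen}}(\theta_{jl}-\theta'_{jl})^2\le\sigma^2\le4k\delta^2\le4.$$
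The upper bound implies that the conditional expectation of $\zeta^2\mathbf 1\{|\zeta|\le2\}$ is at least $c\sigma^2$. Sum over the disjoint events $O_S=\{j\}$, and use (4) and (11):
$$\mathcal B\ge c\sum_{j=1}^M\mathbb P(O_S=\{j\})\,k\nu\delta^2\ge c\,k\nu\delta^2\ge c\min\Big\{1,\frac sk,\frac{kM}n\Big\}.$$

**Step 4: choosing $k$.** Let $k_*=\sqrt{sn/M}$.

- If $k_*<1$, then $M/n>s\ge1$, and $k=1$ gives $\mathcal B\ge c$.
- If $1\le k_*\le\lfloor d/2\rfloor$, then $k=\lfloor k_*\rfloor$ gives $\mathcal B\ge c\min\{1,\sqrt{sM/n}\}$.
- Otherwise, $k=\lfloor d/2\rfloor$ gives $\mathcal B\ge c\min\{1,dM/n\}$. ∎

### Proof of Theorem 4.5

The lower bound is Theorem 4.4 with $M\ge c(1+t)/\log(2d)$. The middle inequality holds because $\mathbb E|S|=s$ under $\pi^{(s/d)}$. The three terms of the upper bound come from $\mathcal F^0$, Theorem 4.2, and Theorem 4.3 with $K=2$.

If $s\le d/2$, then $d^2\le2d(1+t)$. Theorem 4.1 can then replace Theorem 4.3, so Assumption 4.1(3) is not needed. ∎

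## B More Discussion of Section 4

**Missingness at random alone is not enough.** Theorem 4.1 assumes either independent missingness or Gaussian data. The following example, in the spirit of the lower bound of Ayme et al. (2022), shows that one cannot drop both.

Let $X_1$ be uniform on $2^{d-1}$ points of $[1,2]$, and let each point determine a different pattern containing coordinate $1$. Let the other covariates be independent standard Gaussians, and let $Y$ be an unknown $\pm1$-valued function of $X_1$. Entries are missing at random, and a pattern-wise linear predictor has zero risk. If the signs are drawn uniformly, every estimator has average risk at least the probability of an unseen pattern. This probability is at least $1-n2^{1-d}$.

**Concentrated pattern distributions.** Theorem 4.5 is sharp for independent deletion and for the worst $\pi$ with a given $s$. A particular $\pi$ may be easier, and the estimator can be extended to benefit from this.

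For each interval $I$, add the family that has free coefficients on the patterns occurring in $I$ and predicts zero on all other patterns. Suppose that Assumption 4.1(1)–(2) holds and $m\ge d$, and take $|I|=k=\lceil m/d\rceil$. The expected approximation error is at most
$$4\sum_S\pi_S(1-\pi_S)^k\le4\sum_S\min\{\pi_S,1/k\}.$$
The expected number of parameters is at most $1+d\sum_S\min\{1,k\pi_S\}$. By (5), the extended estimator keeps all the bounds above and also attains $C\ell^2\sum_S\min\{\pi_S,d/n\}$, which is the rate of Ayme et al. (2022) up to logarithms.
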